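# The Exact Learning-Rate Threshold of Edge Momentum in Non-Convex Multi-Tier Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the learning rate of HierMo can be on smooth non-convex losses. HierMo is a worker-edge-cloud algorithm with worker momentum $\gamma$ and edge momentum $\gamma_a$. Its published learning-rate condition does not involve the aggregation period $\tau$. We prove that any fixed edge momentum forces a learning rate $\mathcal O(1/\tau)$, even when all workers hold the same data, and we find the exact leading constant in closed form. Below the threshold, HierMo converges in every dimension. Above it, the loss tends to infinity on a one-dimensional coercive example. As a result, the optimally tuned worst-case rate after $T$ iterations is $\Theta(\tau/T)$, compared with $\mathcal O(1/T)$ without momentum. We also show that no other edge optimizer with the same amplification has a larger threshold.

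## I. Introduction

Federated Learning (FL) trains a model on data that remain with the workers [2]. In a three-tier network, edge nodes average their workers' models every $\tau$ iterations, and the cloud averages the edge models every $\pi$ edge rounds [3]. A long period saves communication only if each local iteration still makes progress. It therefore matters whether the learning rate $\eta$ must shrink as $\tau$ grows.

Many FL algorithms apply momentum at the aggregator [4]–[7]. Their standard non-convex analyses take $\eta=\mathcal O(1/(\beta\tau))$, where $\beta$ is the smoothness constant. Yang, Fu, Bao, Yuan, and Zomaya [1] propose HierMo, which uses Nesterov momentum at both the workers and the edge nodes. They state an $\mathcal O(1/T)$ rate for non-convex losses under the learning-rate condition $\beta\eta(1+\gamma)\le1$. However, their bounds contain constants defined through the trajectory, together with an additive term. This leaves open which learning rates actually guarantee convergence.

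In this paper, we answer this question. Suppose that the curvature of the loss lies in $[-\nu,\beta]$ and that $0<\gamma_a<1-\gamma$. Let $\eta^*$ be the supremum of the learning rates that guarantee convergence with identical data. We prove

$$\lim_{\tau\to\infty}\tau\eta^*=(1-\gamma)\Big(\frac1\beta+\frac1\nu\Big)\,\psi\Big(\frac{\gamma_a}{1-\gamma}\Big),\tag{1}$$

where

$$\psi(a)=\begin{cases}\dfrac{2(1-a)^2}{a^2}-\dfrac12+\ln\dfrac2a,&0<a\le\frac23,\\[3mm]\ln\dfrac1{2a-1},&\frac23\le a<1.\end{cases}\tag{2}$$

The worst case is a sequence of hills. In each round the workers descend one hill, and the edge momentum carries them over the next. Above the threshold, each hill can be higher than the last. The main difficulty is to prove that no loss in any dimension is worse than this example.

Our contributions are as follows.

- We prove (1) through a convergence theorem and a matching divergent example. The divergence occurs on an open set of initial points.
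- We prove that the optimally tuned worst-case rate of HierMo is $\Theta(\tau/T)$. When $\gamma+\gamma_a\ge1$, no positive learning rate guarantees convergence.
- Without worker momentum, we give bounds for every $\tau$ that match within an absolute constant in the range $\eta\le1/\beta$. For general $\beta$-smooth losses and $\eta=1/\beta$, the threshold on $\gamma_a$ is asymptotically $\sqrt{3/\tau}$.
- We extend the divergent example to every deterministic edge optimizer that amplifies the workers' displacement.

Section II reviews related work, and Section III formulates the problem. Section IV gives the threshold and the comparison with HierFAVG. Section V treats finite periods and other edge optimizers. Section VI concludes, and the Appendix contains the complete proofs.

## II. Related Work

### A. Aggregator Momentum in Federated Learning

SlowMo [4], FedMom [5], and the framework of [7] have non-convex guarantees at learning rates that decrease with $\tau$. The closest work is that of Khaled et al. [8]. They identify the scaling $\eta=\mathcal O(1/(\beta\tau))$ as the limitation of earlier analyses. For convex losses and identically distributed data, they remove it, proving that outer Nesterov acceleration works for all $\eta\le1/(2\beta)$. Our results show that this is impossible for any $\nu>0$. Consistently with their result, (1) tends to infinity as $\nu\to0$.

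Recent work gives a mean-square stability criterion for outer momentum on random quadratics [9] and a high-dimensional theory of two-phase optimizers [10]. We know of no earlier sharp threshold for aggregator momentum with local steps on non-convex losses.

### B. Worst-Case Analysis of Gradient Methods

Non-convergent examples for heavy-ball momentum appear in [11], [12]. Wen, Chen, and Pong [13] give a sufficient condition for extrapolated gradient steps on non-convex losses. Condition (16) below extends theirs from one local step to many.

We borrow several tools. Prescribing the gradient at the iterates and interpolating between them is the method of [14], [15], and the one-step inequality (17) is known from [15]. The change of variables that removes worker momentum is standard [16]. Theorem 2 starts from the evolution variational inequality for gradient flows [17]. The new ingredients are the weights that make this inequality sharp, its use in both time directions, and the extremal loss.

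## III. Problem Formulation

### A. HierMo Algorithm

Worker $i$ has loss $F_i$, and $F$ is the data-weighted average of these losses. As in the analysis of [1], gradients are exact. All variables start at $x^0$. With $0\le\gamma<1$ and $0<\gamma_a<1$, HierMo operates as follows.

1. In every iteration, each worker computes $y_i^{t+1}=x_i^t-\eta\nabla F_i(x_i^t)$ and $x_i^{t+1}=y_i^{t+1}+\gamma(y_i^{t+1}-y_i^t)$.
2. At $t=k\tau$, edge node $\ell$ replaces its workers' $y$ variables by their average. It also computes their average model $w_\ell^k$ and replaces their models by $w_\ell^k+\gamma_a(w_\ell^k-w_\ell^{k-1})$.
3. Every $\pi$ edge rounds, the cloud averages and redistributes the resulting $x$ and $y$ variables.

We consider identical data with any $\pi$, or heterogeneous data with $\pi=1$. In both cases, all workers begin each edge round in the same state. Let $x^t,y^t,w^k$ denote global averages, let $g^t$ be the average gradient, and put $\Delta^k=w^k-w^{k-1}$. Then

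$$\begin{aligned}y^{t+1}&=x^t-\eta g^t,\\ x^t&=y^t+\gamma(y^t-y^{t-1})+\gamma_a\Delta^k\,\mathbf 1[t=k\tau],\\ w^k&=y^{k\tau}+\gamma(y^{k\tau}-y^{k\tau-1}),\end{aligned}\tag{3}$$

with $y^{-1}=y^0=w^{-1}=x^0$. Round $k\ge0$ consists of the iterations $k\tau\le t<(k+1)\tau$, and $T=K\tau$.

**Table I. Key notations**

| Symbol | Meaning |
|---|---|
| $\beta,\ \nu$ | bounds on positive and negative curvature |
| $\kappa=\beta\nu/(\beta+\nu)$ | combined curvature, so that $1/\kappa=1/\beta+1/\nu$ |
| $a=\gamma_a/(1-\gamma)$ | effective edge momentum |
| $s=\eta\tau/(1-\gamma)$ | effective duration of a round |
| $\Phi_t$ | time-$t$ map of the flow $\dot x=-\nabla F(x)$ |

### B. Safe Learning Rates

**Assumption 1.** $F$ is $\beta$-smooth, and $F+\frac\nu2\|\cdot\|^2$ is convex, where $0<\nu\le\beta$.

**Assumption 2.** $F(x^0)-\inf F\le D<\infty$.

**Assumption 3.** $\|\nabla F_i(x)-\nabla F(x)\|\le\delta$ for all $i$ and $x$. Either $\delta=0$ or $\pi=1$.

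Every $\beta$-smooth loss satisfies Assumption 1 with $\nu=\beta$. All our counterexamples have $\delta=0$ and are Lipschitz, so they also satisfy Assumptions 1–3 of [1].

We call $\eta$ **safe** if, with $\delta=0$, we have $\nabla F(x^t)\to0$ for every dimension, initial point, and loss satisfying Assumptions 1 and 2. Decreasing $\eta$ is equivalent to scaling $F$ down, so the safe learning rates form an interval. We write $\eta^*$ for its supremum, with $\eta^*=0$ if it is empty.

## IV. Convergence and Divergence Analysis of HierMo

### A. Preliminaries

In Theorems 1, 3, and 4, we fix $a\in(0,1)$ and $s>0$, and we set $\eta=(1-\gamma)s/\tau$. The constants $C$ and $\tau_0$ depend only on $\gamma$, $\gamma_a$, $\nu/\beta$, and $\beta s$. The value of $C$ may change between occurrences. Replacing $(F_i,\eta)$ by $(F_i/\beta,\beta\eta)$ allows us to take $\beta=1$ in the proofs.

The function $\psi$ is continuous and strictly decreasing, and it maps $(0,1)$ onto $(0,\infty)$.

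### B. Virtual Update

The edge extrapolation moves $x$ but leaves $y$ unchanged. The worker momentum therefore carries it forward with total weight $1+\gamma+\gamma^2+\cdots$. We accordingly define

$$v^k=w^k+a\Delta^k,\qquad e^k=w^{k+1}-\Phi_s(v^k),\qquad n^k=\frac{\gamma}{1-\gamma}(w^k-y^{k\tau}).$$

The virtual update jumps from $w^k$ to $v^k$ and follows the gradient flow for time $s$. Its error is $e^k$. The vector $n^k$ measures the worker momentum left over from the previous round, and $n^0=0$.

**Theorem 1.** *Let Assumptions 1 and 3 hold with $\beta=1$, and put $Z_k=\|n^k\|+\|\Delta^k\|+\|\nabla F(v^k)\|+\delta$. For every $t$ in round $k$,*

$$\|x^t-v^k\|\le CZ_k,\qquad\|n^{k+1}\|\le\frac{CZ_k}\tau,\qquad\|e^k\|\le C\Big(\|n^k\|+\frac{Z_k}\tau+\delta\Big).$$

*Proof sketch.* After a change of variables, a round is Euler's method with small errors. See Appendix A for the complete proof.

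### C. The Exact Threshold

We first bound the loss at the end of a flow segment against the loss at an arbitrary point.

**Theorem 2.** *For each $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Let $H$ have a Lipschitz gradient, and let $H+\frac\mu2\|\cdot\|^2$ be convex, where $\mu>0$. Suppose that the gradient flow of $H$ carries $x$ to $x'$ in time $\psi(\alpha)/\mu$. Then for every $z$,*

$$H(z)-H(x')\ge c_\alpha\mu\Big(\|x'-z\|^2-\frac{\|x-z\|^2}{\alpha^2}\Big).\tag{4}$$

*Proof sketch.* We construct a time-weighted potential whose derivative is bounded below by a square. See Appendix B for the complete proof.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose $\kappa s<\psi(a)$. For all $\tau\ge\tau_0$ and all $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\ \max_{k\tau\le t<(k+1)\tau}\|\nabla F(x^t)\|^2\le C\Big(\frac{\beta D}K+\delta^2\Big).\tag{5}$$

*In particular, $\eta$ is safe.*

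*Proof sketch.* We evaluate the loss at a point part of the way along each edge jump. We apply Theorem 2 to $F$ on the first part of a round, and to $-F$ on the second part with time reversed. The resulting inequalities telescope. See Appendix C for the complete proof.

**Theorem 4.** *Suppose $\kappa s>\psi(a)$. There are a coercive Lipschitz loss $F:\mathbb R\to\mathbb R$ satisfying Assumption 1 and an open interval of initial points with the following property. For every $\tau\ge\tau_0$ and every $\pi$, HierMo with identical data satisfies $F(x^t)\to\infty$ and $F'(x^t)\not\to0$.*

*Proof sketch.* We join copies of the descent profile that makes (4) tight. The edge jumps are long enough to cross a climb higher than the preceding descent. This trajectory is attracting, so it survives the errors in Theorem 1. See Appendices D and E for the complete proof.

Theorems 3 and 4 together prove (1).

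**Observation 1.** For $\nu=\beta$ and $\gamma=0$, the limit of $\beta\tau\eta^*$ is $3+2\ln4\approx5.77$ at $\gamma_a=0.5$. At $\gamma_a=0.9$, it is $2\ln(5/4)\approx0.446$. Adding worker momentum always lowers the limit. The change of formula at $a=2/3$ reflects the extremal loss, whose descents contain a linear piece exactly when $a<2/3$.

### D. Comparison between HierMo and HierFAVG

The next theorem holds for every period and every learning rate.

**Theorem 5.** *Let $0\le\gamma<1$, $0<\gamma_a<1$, $\eta>0$, and $\tau,\pi\ge1$, and let the data be identical.*

*(a) If*

$$\eta>\frac{2(1-\gamma-\gamma_a)}{\kappa\gamma_a^2\tau},\tag{6}$$

*then there is a coercive Lipschitz loss on $\mathbb R$ satisfying Assumption 1 for which $F'(x^t)$ is a non-zero constant and $F(x^t)\to\infty$.*

*(b) For every $D>0$ and $K\ge1$, there is a Lipschitz loss on $\mathbb R$ satisfying Assumptions 1 and 2 for which*

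$$\min_{0\le t\le K\tau}|F'(x^t)|^2=\frac{2\kappa D}{4K/\gamma_a^2+\tau}.\tag{7}$$

*Proof sketch.* We give every iterate the same gradient and raise the loss between consecutive iterates. See Appendix F for the complete proof.

Fix $0<\gamma_a<1-\gamma$ and $\nu/\beta$, and let $\delta=0$ and $K\ge\tau\ge\tau_0$. By (5) and (7), the worst-case squared gradient norm of HierMo at its best learning rate is

$$\Theta(\beta D/K)=\Theta(\beta D\tau/T).$$

This holds both for the best iterate and for the average over iterates. With identical data, HierFAVG [3] is gradient descent, which attains $2\beta D/T$ at $\eta=1/\beta$. Thus a fixed edge momentum costs a factor of order $\tau$ in the worst case. The favorable comparison in [1, Theorem 6] instead gives both algorithms the same learning rate and lets it tend to zero.

**Observation 2.** The experiments in [1] use $\gamma=\gamma_a=0.5$. For these values, (6) holds for every $\eta>0$, so $\eta^*=0$ at every period.

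## V. Finite Periods and Other Edge Optimizers

In this section, the workers run gradient descent on identical data. We first give guarantees that allow $\gamma_a$ to vary with $\tau$.

**Theorem 6.** *Let $\gamma=0$.*

*(a) For every $\tau\ge1$ and $0<\gamma_a<1$,*

$$\min\Big\{\frac1\beta,\ \frac{1-\gamma_a}{6\nu\gamma_a^2\tau}\Big\}\le\eta^*\le\frac{4(1-\gamma_a)}{\nu\gamma_a^2\tau}.$$

*(b) Let $\nu=\beta$. The learning rate $1/\beta$ is unsafe whenever $\gamma_a\ge\sqrt{3/\tau}$. For each $c<\sqrt3$ and all sufficiently large $\tau$, it is safe whenever $\gamma_a\le c/\sqrt\tau$.*

*Proof.* See Appendix G.

We next replace the edge momentum by an arbitrary deterministic rule. In round $k$, the workers start at $v^k$ and end at $v^k+d^k$. The rule computes $v^{k+1}-v^k$ from $d^0,\dots,d^k$. We say that it has **gain at least $G$** if every constant scalar input $d^k\equiv d'>0$ gives

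$$\liminf_{k\to\infty}\,(v^{k+1}-v^k)\ge Gd'.$$

For example, heavy-ball or Nesterov momentum with factor $\gamma_a$ and outer learning rate $\eta_a$ has gain $\eta_a/(1-\gamma_a)$. This covers the outer rules of SlowMo [4] and DiLoCo [6].

**Theorem 7.** *Consider any rule with gain at least $G>1$, and suppose $\kappa s>\psi(1-1/G)$. For every sufficiently large $\tau$, with $\eta=s/\tau$, there is a coercive Lipschitz loss on $\mathbb R$ satisfying Assumption 1 for which $F(x^t)\to\infty$ and $\inf_t|F'(x^t)|>0$.*

*Proof.* See Appendix H.

The edge rule of HierMo has $1-1/G=\gamma_a$. By Theorem 3, it attains the bound of Theorem 7. Hence no rule with the same gain has a larger limiting threshold.

## VI. Conclusion

In this paper, we found the exact limiting learning-rate threshold of HierMo on smooth non-convex losses. Any fixed edge momentum forces $\eta=\mathcal O(1/\tau)$ and limits the tuned worst-case rate to $\Theta(\tau/T)$. Changing the edge optimizer cannot raise the threshold without lowering its gain.

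The sharp constants are asymptotic in $\tau$, and we do not determine $\eta^*$ exactly at each finite period. Our negative results hold for every $\pi$. Our positive result does not cover heterogeneous data with $\pi>1$, where further restrictions may be needed.

## Appendix

### A. Proof of Theorem 1

Put $\lambda=\eta/(1-\gamma)=s/\tau$. For each worker, define $m_i=\frac\gamma{1-\gamma}(x_i-y_i)$ and $u_i=x_i+m_i$. Index round $k$ by $j=0,\dots,\tau$, taking the values at $j=\tau$ before aggregation. With $g_i^j=\nabla F_i(x_i^j)$, the worker update becomes

$$u_i^{j+1}=u_i^j-\lambda g_i^j,\qquad m_i^{j+1}=\gamma m_i^j-\gamma^2\lambda g_i^j.\tag{8}$$

All workers start from $u^0=v^k+n^k$ and $m^0=n^k+\gamma a\Delta^k$. The averages end at $m^\tau=n^{k+1}$ and $u^\tau=w^{k+1}+n^{k+1}$. Unrolling (8) gives

$$x_i^j-v^k=n^k-\gamma^jm^0-\lambda\sum_{l<j}(1-\gamma^{j-l+1})g_i^l.\tag{9}$$

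We have $\|g_i^l\|\le\|\nabla F(v^k)\|+\delta+\|x_i^l-v^k\|$ and $(1+\lambda)^\tau\le e^s$. The discrete Grönwall inequality therefore gives $\|x_i^j-v^k\|\le CZ_k$ and $\|g_i^j\|\le CZ_k$. This proves the first claim.

By (8), $\|m^j\|\le CZ_k(\gamma^j+1/\tau)$. This proves the second claim and also gives $\lambda\sum_{j<\tau}\|m^j\|\le CZ_k/\tau$.

Subtracting (9) for two workers gives

$$\|x_i^j-x_{i'}^j\|\le\lambda\sum_{l<j}\big(2\delta+\|x_i^l-x_{i'}^l\|\big).$$

Hence the workers stay within $C\delta$ of each other, and $\|g^j-\nabla F(u^j)\|\le C\delta+\|m^j\|$. Thus $u^j$ satisfies the recursion $u\mapsto u-\lambda\nabla F(u)$ with errors of total norm at most $C(Z_k/\tau+\delta)$.

By smoothness, for $t\ge0$,

$$e^{-t}\|\nabla F(v)\|\le\|\nabla F(\Phi_t(v))\|\le e^t\|\nabla F(v)\|.\tag{10}$$

So $\Phi_{j\lambda}(v^k)$ satisfies the same recursion with an error at most $C\lambda^2Z_k$ per step. The two sequences start $\|n^k\|$ apart. Grönwall's inequality gives

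$$\|u^\tau-\Phi_s(v^k)\|\le C(\|n^k\|+Z_k/\tau+\delta).$$

Since $w^{k+1}=u^\tau-n^{k+1}$, the third claim follows. ∎

### B. Proof of Theorem 2

By rescaling $H$ and time, we may take $\mu=1$. Put $\sigma=\psi(\alpha)$.

*1) Constant definition.* Let

$$(p,q)=\begin{cases}\big(2(1-\alpha)/\alpha,\ \alpha/2\big),&\alpha<2/3,\\(1,\ 2\alpha-1),&\alpha\ge2/3.\end{cases}$$

Then $p\ge1$ and $0<q<1$. Direct substitution gives

$$\sigma=\ln\frac1q+\frac{p^2-1}2,\qquad p+q=\alpha\,\frac{(p+1)^2}2,\qquad q(p+2)\ge1.\tag{11}$$

The last relation is an equality when $p>1$.

Let $t_1=\ln(1/q)$. Define $r(t)=p+qe^t$ on $[0,t_1]$ and $r(t)=p+1+t-t_1$ on $[t_1,\sigma]$. Then $r$ is $C^1$, and $r(0)=\alpha r(\sigma)$ by (11).

*2) The weights.* Define $M(t)=(1-e^{-t})/r(t)$ on $[0,t_1]$, and keep $M$ constant afterwards. Put $\omega=\dot r/r$ and $B=\dot M/2+M\omega$. On $[0,t_1]$,

$$\dot M=\frac{pe^{-t}+2q-qe^t}{r^2},\qquad B=\frac{pe^{-t}+qe^t}{2r^2}.$$

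The numerator of $\dot M$ decreases to $q(p+2)-1\ge0$ at $t_1$. It vanishes there if $t_1<\sigma$. Hence $M$ is $C^1$, both $M$ and $\dot M$ are non-negative, and $B$ is continuous.

On each of the two intervals,

$$\dot B=-\dot M/2-M\omega^2.\tag{12}$$

Indeed, on the first interval, multiplying either side by $2r^3$ gives $pqe^t-p^2e^{-t}-q^2e^{2t}-3pq$. On the second, $B=M/r$ and both sides equal $-M/r^2$.

We have $B(0)=1/(2r(0))$. If $\alpha\ge2/3$, then $B(0)=1/(4\alpha)$ and $B(\sigma)=\alpha/4$. Otherwise, $M(\sigma)=(1-q)/(p+1)=\alpha/2$ and $B(\sigma)=\alpha/(2r(\sigma))$. In both cases, $B(\sigma)=\alpha^2B(0)$.

*3) The potential.* Let $x(t)$ be the flow, and put $X=x(t)-z$ and $\phi=H(z)-H(x(t))$. Then $\dot\phi=\|\dot X\|^2$. The convexity assumption gives

$$\phi\ge\langle\dot X,X\rangle-\tfrac12\|X\|^2.$$

For $V=M\phi-B\|X\|^2$, the definition of $B$ and (12) now give

$$\dot V\ge M\|\dot X\|^2+(\dot M-2B)\langle\dot X,X\rangle-\big(\dot M/2+\dot B\big)\|X\|^2=M\|\dot X-\omega X\|^2\ge0.$$

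Since $M(0)=0$, we obtain

$$M(\sigma)\phi(\sigma)\ge B(\sigma)\|X(\sigma)\|^2-B(0)\|X(0)\|^2.$$

This is (4) with $c_\alpha=B(\sigma)/M(\sigma)$. ∎

### C. Proof of Theorem 3

Choose $\alpha$ with $\psi(\alpha)=\kappa s$. Then $\alpha>a$. Put $\theta=\kappa/\nu$, so that $1-\theta=\kappa/\beta$. With $e^{-1}=0$, define

$$\hat w^k=w^k-e^{k-1},\qquad J^k=v^k-\hat w^k=a\Delta^k+e^{k-1},\qquad z^k=v^k-\theta J^k.$$

Thus $\hat w^{k+1}=\Phi_s(v^k)$ and $z^0=\hat w^0=x^0$.

*1) One round.* Let $\xi=\Phi_{\theta s}(v^k)$. The flow of $F$ carries $v^k$ to $\xi$ in time $\psi(\alpha)/\nu$. The flow of $-F$ carries $\hat w^{k+1}$ to $\xi$ in time $\psi(\alpha)/\beta$, and $-F+\frac\beta2\|\cdot\|^2$ is convex. Applying Theorem 2 twice gives

$$\begin{aligned}F(z^k)-F(\xi)&\ge c_\alpha\nu\big(\|\xi-z^k\|^2-\alpha^{-2}\theta^2\|J^k\|^2\big),\\ F(\xi)-F(z^{k+1})&\ge c_\alpha\beta\big(\|z^{k+1}-\xi\|^2-\alpha^{-2}(1-\theta)^2\|J^{k+1}\|^2\big).\end{aligned}$$

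We add these inequalities and use $\nu\|U\|^2+\beta\|W\|^2\ge\kappa\|U+W\|^2$. This gives

$$F(z^k)-F(z^{k+1})\ge c_\alpha\kappa\Big(\|z^{k+1}-z^k\|^2-\frac{\theta\|J^k\|^2+(1-\theta)\|J^{k+1}\|^2}{\alpha^2}\Big).\tag{13}$$

*2) Summation.* Take $\beta=1$. Let $N_\Delta$ and $N_J$ be the $\ell_2$ norms of the sequences $\Delta^k$ and $J^k$ over $0\le k\le K$. Let $N_z,N_e,N_g,N_Z$ be the $\ell_2$ norms of $z^{k+1}-z^k$, $e^k$, $\nabla F(v^k)$, and $Z_k$ over $0\le k<K$.

Summing (13) gives $N_z\le C\sqrt D+N_J/\alpha$. The definition of $J^k$ gives $N_J\le aN_\Delta+N_e$. With $b=(1-\theta)a$, we also have

$$z^{k+1}-z^k=(1+b)\Delta^{k+1}-b\Delta^k-\theta(e^k-e^{k-1}).$$

Since $\Delta^0=0$, the triangle inequality gives $N_z\ge N_\Delta-2N_e$. Therefore,

$$(1-a/\alpha)N_\Delta\le C\sqrt D+(2+1/\alpha)N_e.$$

Because $a<\alpha$, we conclude that $N_\Delta+N_J\le C(\sqrt D+N_e)$.

*3) Gradients.* By (10),

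$$F(v^k)-F(\hat w^{k+1})\ge\tfrac12(1-e^{-2s})\|\nabla F(v^k)\|^2.$$

Smoothness gives $F(v^k)-F(\hat w^k)\le\|\nabla F(v^k)\|\|J^k\|+\frac12\|J^k\|^2$. Summing over $k<K$ yields

$$\tfrac12(1-e^{-2s})N_g^2\le D+N_gN_J+\tfrac12N_J^2.$$

Hence $N_g\le C(\sqrt D+N_J)$.

*4) Errors.* By Theorem 1, the $\ell_2$ norm of $(n^k)_{k<K}$ is at most $CN_Z/\tau$, and $N_e\le C(N_Z/\tau+\delta\sqrt K)$. Combining the above bounds gives

$$N_Z\le C\big(\sqrt D+\delta\sqrt K+N_Z/\tau\big).$$

For $\tau\ge\tau_0$, the last term is absorbed into the left-hand side. Theorem 1 also gives $\|\nabla F(x^t)\|\le CZ_k$ throughout round $k$. This proves (5). When $\delta=0$, the sum in (5) is bounded independently of $K$, so $\nabla F(x^t)\to0$. ∎

### D. Construction of the Hard Loss

Fix $\alpha\in(0,1)$ with $\psi(\alpha)=\kappa s$, and take $p,q$ from Appendix B. Define a continuous piecewise linear speed profile $S$ on an interval $[0,d]$ in three pieces:

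1. $S$ rises from $q$ to $1$ with slope $\nu$.
2. $S$ equals $1$ over a length $(p^2-1)/(2\kappa)$.
3. $S$ falls from $1$ to $q$ with slope $-\beta$.

Then $d=\big(1-q+(p^2-1)/2\big)/\kappa$. By (11),

$$\int_0^d\frac{dx}{S(x)}=s,\qquad\int_0^dS(x)\,dx=\frac{p^2-q^2}{2\kappa},\qquad d+\frac{p+q}\kappa=\frac d{1-\alpha}.\tag{14}$$

Extend $S$ to the right by $S(d+x)=q-\beta x$.

**Lemma 1.** *Let $o_0<o_1<\cdots$ satisfy $L_k:=o_{k+1}-o_k-d\ge L>0$ and $\liminf(o_{k+1}-o_k)>d/(1-\alpha)$. Put $\iota=\min\{\kappa L/\beta,\ q/(2\beta)\}$. There is a coercive loss $F$ satisfying Assumption 1, with $|F'|\le p$, such that*

$$F'(o_k+x)=-S(x)\le-q/2\qquad\text{for all }k\text{ and all }x\in[0,d+\iota].$$

*Proof.* Set $F'=-q$ to the left of $o_0$, and set $F'(o_k+x)=-S(x)$ for $x\in[0,d]$. In the gaps, set

$$F'(o_k+d+x)=\min\{-q+\beta x,\ p,\ -q+\nu(L_k-x)\},\qquad0\le x\le L_k.$$

Then $F'$ is continuous, takes values in $[-1,p]$, and has slopes in $\{-\nu,0,\beta\}$. For $x\le\iota$, the first term attains the minimum. This proves all claims except coercivity.

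If $L_k\ge(p+q)/\kappa$, the two sloped parts of the gap together raise $F$ by $(p^2-q^2)/(2\kappa)$. By (14), this cancels the descent over $[o_k,o_k+d]$. Hence

$$F(o_{k+1})-F(o_k)=p\big(L_k-(p+q)/\kappa\big).$$

By (14) and the hypothesis, this is eventually bounded below by a positive constant. On $[o_k,o_{k+1}]$, the set where $F'<0$ has length at most $d+q/\kappa$. Thus $F\ge F(o_k)-d-q/\kappa$ there, and $F(x)\to\infty$ as $x\to\infty$. Since $F'=-q$ on the far left, $F$ is coercive. ∎

### E. Proof of Theorem 4

Take $\beta=1$ and use Appendix D. Now $\alpha<a$. Fix $L=ad/2$ and the corresponding $\iota$.

*1) Reference trajectory.* Let $P$ be the time-$s$ map of $\dot x=S(x)$. By (14), $P(0)=d$. Choose $x^*\in(0,d)$ so small that $P(x^*)\in(d,d+\iota)$ and that $d^*=P(x^*)-x^*$ satisfies

$$(1+a)d^*\ge d+L,\qquad\frac{d^*}{1-a}>\frac d{1-\alpha}.$$

The identity $\int_x^{P(x)}du/S(u)=s$ shows that $P$ is $C^1$ near $x^*$. Since $S(P(x^*))<q<S(x^*)$,

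$$\chi:=P'(x^*)=\frac{S(P(x^*))}{S(x^*)}\in(0,1).$$

Starting from $\bar w^{-1}=\bar w^0=x^*$, define

$$\bar\Delta^k=\bar w^k-\bar w^{k-1},\qquad\bar v^k=\bar w^k+a\bar\Delta^k,\qquad\bar w^{k+1}=\bar v^k+d^*.$$

Then $\bar\Delta^{k+1}=a\bar\Delta^k+d^*$. Put $o_k=\bar v^k-x^*$. The differences $o_{k+1}-o_k=d^*+a\bar\Delta^{k+1}$ increase from $(1+a)d^*$ to $d^*/(1-a)$. Thus Lemma 1 applies, and we take its loss $F$. Near every $\bar v^k$, the map $\Phi_s$ is the same translate of $P$.

*2) Stability.* Put $E_k=w^k-\bar w^k$ and $\tilde E_k=(1+a)E_k-aE_{k-1}=v^k-\bar v^k$. For small $\tilde E_k$,

$$E_{k+1}=\chi\tilde E_k+R(\tilde E_k)+e^k,$$

where $R(u)=o(|u|)$ does not depend on $k$.

The polynomial $\zeta^2-\chi(1+a)\zeta+\chi a$ is positive at $\zeta=\pm1$, and its constant term lies in $(0,1)$. Both roots therefore lie in the open unit disk. Since $E_{-1}=E_0$, there is $C_1\ge1$ such that

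$$|E_{k+1}|\le C_1\Big(|E_0|+\max_{j\le k}|R(\tilde E_j)+e^j|\Big).$$

Choose $0<\varrho\le d^*/16$ so small that the expansion holds with $|R(u)|\le\varrho/(3C_1)$ for $|u|\le3\varrho$. Take any initial point with $|E_0|<\varrho/(3C_1)$.

Suppose $|E_j|\le\varrho$ for $j\le k$. Then $|\Delta^j|\le d^*/(1-a)+2\varrho$, and $|F'|\le p$ gives $Z_j\le|n^j|+C$. For large $\tau$, Theorem 1 gives inductively $Z_j\le C$ and $|n^{j+1}|+|e^j|\le C/\tau$ for $j\le k$, with constants independent of $k$. Hence $|E_{k+1}|\le\varrho$ when $\tau\ge\tau_0$. By induction, all these bounds hold for every $k$.

*3) Divergence.* We have $v^k\to\infty$, and the iterates of round $k$ stay within $C$ of $v^k$. Coercivity gives $F(x^t)\to\infty$. Finally, (8) gives, for large $\tau$,

$$-\frac s\tau\sum_{t=k\tau}^{(k+1)\tau-1}F'(x^t)=w^{k+1}+n^{k+1}-v^k-n^k\ge d^*-4\varrho-\frac C\tau\ge\frac{d^*}2.$$

Thus $F'(x^t)\not\to0$. ∎

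### F. Proof of Theorem 5

*1) Constant gradients.* Run (3) on $\mathbb R$ with $g^t\equiv-\varepsilon$, where $\varepsilon>0$. Put $b^t=y^t-y^{t-1}$. For $t$ in round $k$,

$$b^{t+1}=\gamma b^t+\gamma_a\Delta^k\,\mathbf 1[t=k\tau]+\eta\varepsilon,\qquad\Delta^{k+1}=\gamma_a\Delta^k+\sum_{t=k\tau}^{(k+1)\tau-1}(\eta\varepsilon+\gamma b^{t+1}).$$

The pair $(b^{k\tau},\Delta^k)$ starts at zero and evolves by a fixed affine map with non-negative coefficients. It is therefore non-decreasing.

If $\Delta^k$ is bounded, then so is $b^t$, and the pair converges to a fixed point. Let $\Delta$ be the limit of $\Delta^k$, and let $\Sigma$ be the limiting sum of $b^{t+1}$ over a round. The two recursions give $(1-\gamma)\Sigma=\gamma_a\Delta+\tau\eta\varepsilon$ and $\Delta=\Sigma$. Thus either $\Delta^k\to\infty$, or $\gamma+\gamma_a<1$ and

$$\Delta^k\to\Delta=\frac{\tau\eta\varepsilon}{1-\gamma-\gamma_a}.$$

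In both cases, $x^{t+1}-x^t\ge\eta\varepsilon$ and $x^{k\tau}-x^{k\tau-1}\ge\gamma_a\Delta^k$.

*2) The loss.* Set $F'=-\varepsilon$ to the left of $x^0$. On $[x^t,x^{t+1}]$, set

$$F'(x)=-\varepsilon+\min\{\beta(x-x^t),\ \nu(x^{t+1}-x),\ 4\varepsilon/\gamma_a\}.$$

This loss is Lipschitz and satisfies Assumption 1. Since $F'(x^t)=-\varepsilon$, it generates the above trajectory.

On each interval, the negative part of $F'$ has integral at most $\varepsilon^2/(2\beta)+\varepsilon^2/(2\nu)=\varepsilon^2/(2\kappa)$. Hence

$$F\ge F(x^{k\tau})-\frac{\tau\varepsilon^2}{2\kappa}\qquad\text{on }[x^{k\tau},x^{(k+1)\tau}].$$

On an interval of length $L$, the minimum in the definition of $F'$ is concave with peak $\min\{\kappa L,4\varepsilon/\gamma_a\}$. Its integral is at least $L/2$ times this peak. Applying this to the last interval of a round gives, for $k\ge1$,

$$F(x^{k\tau})-F(x^{(k-1)\tau})\ge\min\Big\{\frac{\kappa\gamma_a^2(\Delta^k)^2}2,\ 2\varepsilon\Delta^k\Big\}-\varepsilon\big((1+\gamma_a)\Delta^k-\gamma_a\Delta^{k-1}\big).$$

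*3) Part (a).* If $\Delta^k\to\infty$, the right-hand side is eventually at least $(1-\gamma_a)\varepsilon\Delta^k$. Otherwise it converges to $\min\{\kappa\gamma_a^2\Delta^2/2,2\varepsilon\Delta\}-\varepsilon\Delta$, which is positive by (6). In both cases, $F$ is coercive and $F(x^t)\to\infty$.

*4) Part (b).* The right-hand side is always at least

$$\min\{\kappa\gamma_a^2(\Delta^k)^2/2-2\varepsilon\Delta^k,\ 0\}\ge-\frac{2\varepsilon^2}{\kappa\gamma_a^2}.$$

Beyond $x^{K\tau}$, redefine $F'$ to rise to zero with slope $\beta$ and then stay there. This last piece lowers $F$ by $\varepsilon^2/(2\beta)$. Therefore,

$$F(x^0)-\inf F\le\frac{\varepsilon^2}{2\kappa}\Big(\frac{4K}{\gamma_a^2}+\tau\Big).$$

Choosing $\varepsilon$ so that the right-hand side equals $D$ proves (7). ∎

### G. Proof of Theorem 6

*1) Two preliminary facts.* Let $\eta\le1/\beta$. Write the points of round $k$ as $x_0=w^k+\gamma_a\Delta^k,x_1,\dots,x_\tau=w^{k+1}$, and put $g_j=\nabla F(x_j)$. Each step lowers $F$ by at least $\frac\eta2\|g_j\|^2$. Also,

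$$F(x_0)-F(w^k)\le\tfrac\eta4\|g_0\|^2+\big(\tfrac1\eta+\tfrac\beta2\big)\|\Delta^k\|^2.$$

Thus $\sum_k\|\Delta^k\|^2<\infty$ implies $\sum_t\|\nabla F(x^t)\|^2<\infty$. To prove safety, it suffices to bound the former sum.

Next, fix any $z$, and put $r_j=\|x_j-z\|$ and $\phi_j=F(z)-F(x_j)$. We have $\phi_j\ge\langle g_j,z-x_j\rangle-\frac\nu2r_j^2$ and $\phi_{j+1}\ge\phi_j+\frac\eta2\|g_j\|^2$. Expanding $r_{j+1}^2$ gives

$$r_{j+1}^2\le(1+\eta\nu)r_j^2+2\eta\phi_{j+1}.$$

The sequence $\phi_j$ is non-decreasing. For $1\le l\le\tau$ and $A=(1+\eta\nu)^l$, unrolling therefore gives

$$F(z)-F(x_l)\ge\frac{\nu(r_l^2-Ar_0^2)}{2(A-1)}.\tag{15}$$

*2) Part (a).* The upper bound follows from Theorem 5(a) and $\kappa\ge\nu/2$.

For the lower bound, take $z=w^k$. The Cauchy–Schwarz inequality and $A-1\ge\eta\nu l$ give

$$\frac{\nu r_l^2}{A-1}+\eta\sum_{j=l}^{\tau-1}\|g_j\|^2\ge\frac{\|\Delta^{k+1}\|^2}{(A-1)/\nu+\eta(\tau-l)}\ge\frac{\nu l\,\|\Delta^{k+1}\|^2}{(A-1)\tau}.$$

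Adding the descent of the last $\tau-l$ steps to (15), we obtain

$$F(w^k)-F(w^{k+1})\ge\frac\nu{2(A-1)}\Big(\frac l\tau\|\Delta^{k+1}\|^2-A\gamma_a^2\|\Delta^k\|^2\Big).$$

Summing over $k$ shows that $\eta$ is safe if

$$\gamma_a^2\tau(1+\eta\nu)^l<l\qquad\text{for some }1\le l\le\tau.\tag{16}$$

Now suppose $\eta\nu\tau\le(1-\gamma_a)/(6\gamma_a^2)$. There are two cases.

- If $\eta\nu\tau\ge1$, take $l=\lfloor1/(\eta\nu)\rfloor>1/(2\eta\nu)$. Then $A\le e$, so $\gamma_a^2\tau A/l<2e/6<1$.
- If $\eta\nu\tau<1$, then $\eta\nu\tau\le2(1-\gamma_a)$. This is immediate for $\gamma_a\le1/2$ and follows from the supposition otherwise. Since $1-\gamma_a<\ln(1/\gamma_a)$, the choice $l=\tau$ satisfies (16).

*3) Part (b), safety.* Take $\beta=\nu=\eta=1$. For every $y$,

$$F(y)\le F(x_j)-\tfrac12\|g_j\|^2+\tfrac12\|y-x_{j+1}\|^2.$$

At $y=x_{j+1}+g_{j+1}/2$, smoothness also gives $F(y)\ge F(x_{j+1})+\frac38\|g_{j+1}\|^2$. Hence

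$$F(x_j)-F(x_{j+1})\ge\tfrac12\|g_j\|^2+\tfrac14\|g_{j+1}\|^2.\tag{17}$$

Let $z^k=w^k+\gamma_a\Delta^k/2$ and $l=\lceil\frac12\log_2\tau\rceil$. For large $\tau$, we have $1\le l\le\tau-2$ and $\sqrt\tau\le A\le2\sqrt\tau$. Add (15) at $z=z^k$, inequality (17) for $l\le j\le\tau-2$, and the upper bound on $F(y)$ at $j=\tau-1$, $y=z^{k+1}$. The result is

$$F(z^k)-F(z^{k+1})\ge\frac{r_l^2}{2(A-1)}+\frac{\|g_l\|^2}2+\frac34\sum_{l<j<\tau}\|g_j\|^2-\frac{\gamma_a^2}8\Big(\frac{A\|\Delta^k\|^2}{A-1}+\|\Delta^{k+1}\|^2\Big).$$

By the Cauchy–Schwarz inequality, the first three terms total at least $\|w^{k+1}-z^k\|^2/(2A+4\tau/3)$. Here $w^{k+1}-z^k=\Delta^{k+1}-\gamma_a\Delta^k/2$. Summing and using the triangle inequality in $\ell_2$ gives

$$D\ge\Big(\frac{(1-\gamma_a/2)^2}{2A+4\tau/3}-\frac{\gamma_a^2(2A-1)}{8(A-1)}\Big)\sum_{k\le K}\|\Delta^k\|^2.$$

For $\gamma_a\le c/\sqrt\tau$, the coefficient is at least $(3-c^2-o(1))/(4\tau)$. It is positive for large $\tau$.

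*4) Part (b), divergence.* Use the loss of Appendix F with $\varepsilon=1$, omitting the cap $4\varepsilon/\gamma_a$. It remains Lipschitz because $\Delta^k\to\Delta=\tau/(1-\gamma_a)$. A step of length $L$ changes the loss by $L^2/4-L$. In the limit, each round has $\tau-1$ steps of length $1$ and one of length $1+\gamma_a\Delta$. The change per round therefore converges to

$$\frac{\tau-1+(1+\gamma_a\Delta)^2}4-\Delta\ge\frac\Delta4\Big(1-\gamma_a+\frac{\gamma_a^2\tau}{1-\gamma_a}-4\Big).$$

This is positive when $\gamma_a^2\tau\ge3$, since $u+3/u>4$ for $0<u<1$. The loss is then coercive, and $F'(x^t)=-1$ for all $t$. ∎

### H. Proof of Theorem 7

Use Appendix D. Now $\alpha<1-1/G$. Put $L=(p+q)/\kappa$, so that $\iota=q/(2\beta)$.

Apply $\tau$ steps of $x\mapsto x+(s/\tau)S(x)$ from $0$, and call the endpoint $d_\tau$. Euler's method converges uniformly, so $d_\tau\to d$. For large $\tau$, all these iterates lie in $[0,d+\iota]$, and

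$$Gd_\tau>\frac d{1-\alpha}=d+L,\qquad q<\frac{d_\tau}s\le1.$$

Let $v^k$ be the points produced by the rule on the constant input $d_\tau$. By the gain assumption, $\liminf(v^{k+1}-v^k)>d+L$. Choose $k_0$ such that $v^{k_0}=\max_{k\le k_0}v^k$ and $v^{k+1}-v^k\ge d+L$ for all $k\ge k_0$.

On $[v^{k_0+1},\infty)$, use the loss of Lemma 1 for the sequence $(v^k)_{k>k_0}$. On $(-\infty,v^{k_0}+d_\tau]$, set $F'=-d_\tau/s$. Between these two regions, interpolate $F'$ linearly. The intervening length is at least $L-\iota\ge1/\beta$, so the slope lies in $[0,\beta]$. The resulting loss is coercive and Lipschitz, and it satisfies Assumption 1.

Starting from $v^k$, the workers move by exactly $d_\tau$. For $k\le k_0$, this holds because they stay in the linear region. For $k>k_0$, it holds by the definition of $d_\tau$. By induction, the rule produces exactly the sequence $v^k$. Every iterate has $|F'(x^t)|\ge q/2$, and $x^t\to\infty$. Hence $F(x^t)\to\infty$. ∎
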